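# DOES POOLING ERASE A CORPUS? ALGEBRAIC INDEPENDENCE OF TEXT EMBEDDINGS UNDER RANK-ONE ADAPTERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized mean pooling is known to be generically injective on texts of one fixed length when every weight of a rotary Transformer is free to vary. We prove a stronger conclusion with the backbone frozen. Take any checkpoint that passes three linear-algebra tests, and attach rank-one adapters to its first block. For almost every adapter, the embeddings of all texts, of all lengths, satisfy no rational polynomial relation beyond those implied by unit norm. The only exception is unavoidable: a run of one repeated token has the embedding of that token. Consequently, the normalized centroid of any finite corpus determines its texts and their relative frequencies, and one cosine similarity determines both texts that produced it. The theorem covers causal and bidirectional attention, public prompts, weighted pooling and output projections. All statements concern exact arithmetic and provide no reconstruction algorithm.

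## 1 Introduction

Text can often be reconstructed from its embedding (Morris et al., 2023). A system may therefore release something coarser, such as a cluster centroid or a similarity score. Does this second reduction remove the identity of the underlying texts? And can the question be answered when the pretrained weights are fixed?

Nikolaou et al. (2026) prove that last-token states are injective for almost all weights. Anonymous (2026), the work we build on, proves the analogous result for normalized mean pooling at a fixed length. That paper expressly leaves out comparisons across lengths, prompts, other pooling masks, output projections, and adapters on a frozen backbone. Frozen backbones are a real obstacle, since both proofs switch off most of the network. Moreover, both results compare two texts at a time. Injectivity alone does not prevent two corpora from having the same centroid.

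We replace pairwise separation by algebraic independence of the whole family of embeddings. Our witness uses rank-one changes to six matrices and leaves every other weight at its given value.

**Contributions.**

1. **Independence of all texts:** the embeddings generically satisfy every rational semialgebraic property that independent uniform unit vectors satisfy almost surely. Injectivity is the simplest case.
2. **Frozen checkpoints:** genericity is needed only in rank-one adapters. The backbone may be trained, quantized or adversarial, subject to three explicit conditions.
3. **All lengths and native interfaces:** one null set suffices for all lengths, with prompts, weighted pooling and projections. For bidirectional attention at unbounded length, our frequency condition is also necessary.

## 2 Related Work

**Injective Transformers.** The closest result is that of Anonymous (2026, Corollaries A.3 and A.6). It treats the unrestricted Llama-2 family at each fixed length up to 4096, and six families at lengths 8, 16 and 32. Von Strauss (2025) gives a layerwise version of the last-token theorem of Nikolaou et al. (2026). Vigasio & Li (2026) prove injectivity of hidden-state matrices in diffusion language models, including bidirectional ones. These results take the backbone to be generic or randomly initialized, and they separate pairs of inputs. We inherit their method of reducing genericity to one witness for an analytic function. The boundedness of pre-norm residual branches, which we use to pass through frozen layers, is also central in Vigasio & Li (2026).

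**Injective aggregation.** Amir et al. (2023) prove injectivity of neural moments on multisets. Bravo et al. (2024) encode multisets in graph networks through linear independence over the rationals, obtained from analyticity and countability. We borrow that idea as an intermediate step. Distinguishing units by their complex singularities goes back at least to Fefferman (1994). Here the aggregated vectors are themselves normalized contextual means, they pass through layers that we cannot choose, and relations of every degree must be excluded.

## 3 Observation Model and Independence

### 3.1 Observations and Adapters

Let $\mathcal V$ be a finite vocabulary with at least two tokens, embedded as $E(v)\in\mathbb R^d$. We use the pre-norm Llama architecture of any depth. RMSNorm with gain $\gamma$ is
$$
R_\gamma(z)=\frac{\gamma\odot z}{\sqrt{\|z\|^2/d+\epsilon}},\qquad \epsilon>0 .
$$
Each block adds an attention branch and then an MLP branch to the residual stream. Each branch reads an RMSNorm of the stream.

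Attention has projections $W_Q,W_K,W_V,W_O$ and may use grouped queries. It is either causal or full. Positions are consecutive and are encoded only by RoPE (Su et al., 2024), with the same frequencies in each block. The MLP is $n\mapsto W_D(\operatorname{SiLU}(W_Gn)\odot W_Un)$. Projections may have biases. The states $h_i(x)$ are the outputs of a final RMSNorm with diagonal gain matrix $\Gamma$.

Fix $P\in\mathbb R^{k\times d}$ with $k\ge2$, and pooling weights $a_i(x)\ge0$ that do not depend on the parameters. We observe
$$
S(x)=P\sum_{i=1}^{|x|}a_i(x)h_i(x),\qquad F(x)=\frac{S(x)}{\|S(x)\|}\in\mathbb S, \tag{1}
$$
where $\mathbb S$ is the unit sphere of $\mathbb R^k$. We require that some position of positive weight attends to all of $x$. Mean pooling and last-token pooling both qualify.

**Texts and frequencies.** Fix $T\in\mathbb N\cup\{\infty\}$. Let $\mathcal X_T$ contain all nonempty finite sequences of length at most $T$, except the runs $v^n$ with $n\ge2$. These runs are omitted because $F(v^n)=F(v)$ at all weights (Section 3.3). We assume that some RoPE frequency $\omega$ satisfies
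$$
\ell\omega\notin\pi\mathbb Z\quad\text{for all integers }1\le \ell\le
\begin{cases}T-1&\text{(causal attention)},\\ 2(T-1)&\text{(full attention)}.\end{cases}\tag{2}
$$
The frequency bounds of Anonymous (2026) imply (2). Any nonzero algebraic frequency, including the standard $\omega=1$, satisfies it with $T=\infty$.

**Regular checkpoints.** Let $\gamma_{\rm att}$, $\gamma_{\rm mlp}$ and $W_D$ be the two gains and the down projection of the first block. A checkpoint $W^\star$ is *regular* if:

- **(R1)** the vectors $\gamma_{\rm att}\odot E(v)$, $v\in\mathcal V$, are pairwise linearly independent;
- **(R2)** $\gamma_{\rm mlp}$ is not the zero vector;
- **(R3)** $P\Gamma W_D$ has rank $k$.

For stored floating-point weights, exact rational linear algebra decides all three conditions. Nothing is assumed about the attention matrices or the later blocks.

Let $\mathcal A(W^\star)$ be the set of weights obtained by adding a matrix of rank at most one to each of $W_Q,W_K,W_V,W_O,W_G,W_U$ in the first block. These are rank-one LoRA adapters (Hu et al., 2022).

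### 3.2 Generic Spherical Independence

Call a polynomial in $N$ vector variables *nontrivial* if it does not vanish identically on $\mathbb S^N$. Let $\mathbb K\subset\mathbb R$ be a countable field. A family of points $y_x\in\mathbb S$ is *spherically independent over $\mathbb K$* if
$$
\Phi(y_{x^1},\dots,y_{x^N})\neq0
$$
for all distinct indices $x^1,\dots,x^N$ and all nontrivial $\Phi$ with coefficients in $\mathbb K$. In particular, the first $k-1$ coordinates of all these points, taken together, are algebraically independent over $\mathbb K$.

**Theorem 1 (Generic spherical independence).** *Assume (2). Let $\Omega\subseteq\mathbb R^p$ be open and connected. Let $\theta\mapsto W(\theta)$ be a real-analytic parametrization of the weights on $\Omega$ whose image contains $\mathcal A(W^\star)$ for some regular checkpoint $W^\star$. Fix a countable field $\mathbb K\subset\mathbb R$. Then, outside a countable union of relatively closed Lebesgue-null subsets of $\Omega$, every $F_\theta(x)$ is defined and the family $(F_\theta(x))_{x\in\mathcal X_T}$ is spherically independent over $\mathbb K$.*

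The main case takes $\theta$ to be the adapter factors of a frozen regular checkpoint. The good adapters are then dense, so they can be arbitrarily small. Higher ranks, adapters in further blocks, and the unrestricted parameter family are also covered.

**Corollary 2 (What the embeddings determine).** *For almost every $\theta$ in Theorem 1, the following hold simultaneously on $\mathcal X_T$.*

1. ***Texts.** The embeddings of any $k$ or fewer distinct texts are linearly independent. In particular, $F_\theta$ is injective across lengths.*
2. ***Corpora.** For every nonempty finite multiset $\mathcal M$ of texts, the first coordinate of $\sum_{x\in\mathcal M}F_\theta(x)$ determines $\mathcal M$. The sum is nonzero, and its direction determines the texts in $\mathcal M$ and their relative frequencies.*
3. ***Similarities.** For $x\ne x'$, the number $\langle F_\theta(x),F_\theta(x')\rangle$ determines the pair $\{x,x'\}$.*
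4. ***Transfer.** Let $B\subseteq\mathbb S^N$ have full measure and be defined by a first-order formula in $+,\times,<$ with rational constants. Then $(F_\theta(x^1),\dots,F_\theta(x^N))\in B$ for all distinct $x^1,\dots,x^N$.*

The corpus size is unrestricted, even when $k=2$.

**Architectural result.** Appendix A.4 specializes the theorem to the six families of Anonymous (2026). The two results compare as follows.

| | Anonymous (2026) | Theorem 1 |
|---|---|---|
| Generic parameters | All weights | Six rank-one adapters suffice |
| Lengths | One fixed length | All lengths together |
| Observation | Raw tokens, uniform mean | Prompts, weights, projections |
| Relations excluded | Collinearity of two embeddings | All nontrivial polynomials over $\mathbb K$ |

**Proof roadmap.** Once $N(k-1)>p$, the attainable $N$-tuples of embeddings form a null subset of $\mathbb S^N$. A full-rank Jacobian in the parameters is therefore unavailable. We instead strengthen independence in three stages. Attention sends different contexts to *distinct* numbers. RMSNorm turns these into *rationally independent* numbers. SiLU turns those into *algebraically independent* functions. A large up-projection adapter then carries the result past the frozen blocks, and a triangular argument shows that pooling preserves it.

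### 3.3 Structural Limits

**Repeated tokens.** On input $v^n$, every attention layer averages identical values. By induction, each position has the state produced by the single token $v$. Hence $F(v^n)=F(v)$. Furuya et al. (2026) use the same constant-input obstruction. Theorem 1 shows that generically there are no other collisions.

**Periodic frequencies.** If all frequencies lie in $\pi\mathbb Q$, the rotations have a common period $q$. Under full attention, exchanging the tokens at positions $1$ and $q+1$ only exchanges their states. Uniform pooling then has collisions at all weights. Thus (2) is necessary for full attention with $T=\infty$.

**Degenerate checkpoints.** Equal token embeddings collide under every adapter, so (R1) cannot be dropped. Nor can the rank in (R3) be lowered to $k-2$. To see this, take $P=I$, $d\ge4$, one block, unit gains, no biases and $W_O=0$. Let $W_D$ have rank $d-2$, with all $E(v)$ in its range. After adaptation, all states lie in this range plus one line, so any $d$ embeddings are dependent.

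**Why attention alone is insufficient.** The witness of Anonymous (2026) keeps one attention layer and disables every MLP. Consider any such network with $H$ heads and uniform pooling. Its embeddings at a finite length $T$ are algebraic over the field generated by finitely many model constants and at most $H|\mathcal V|^2(2T-1)$ exponentiated scores. Their transcendence degree is therefore $O(T)$. There are $|\mathcal V|^T-|\mathcal V|$ nonconstant texts of that length, so independence fails for large $T$.

## 4 Limitations and Privacy Implications

The theorem concerns exact real outputs. It gives no separation margin, noise tolerance or efficient decoder, and a finite-precision vector cannot identify corpora of unbounded size. A particular adapter, including the zero adapter, may be exceptional. We have not tested (R1)–(R3) on released models.

The conclusions hold almost surely whenever the law of $\theta$ has a density. This includes adapters whose last update adds independent nondegenerate Gaussian noise. We do not prove that noiseless LoRA training from a zero factor produces such a law. Within this scope, any privacy gained by releasing centroids or similarities must come from rounding, noise or computational cost.

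## 5 Conclusion

Generic rank-one adapters make the text embeddings of every regular checkpoint spherically independent. Averaging over tokens then preserves the text, and averaging over texts preserves the corpus distribution. How much precision is needed to exploit the second fact remains open.

## A Proof of Generic Spherical Independence

### A.1 Definitions and Generic Result

We use two standard facts.

**Analytic zero sets.** A real-analytic function on a connected open set either vanishes identically or has a Lebesgue-null zero set (Mityagin, 2020). Through charts, the same holds on a connected analytic manifold. This includes $\mathbb S^N$, because $k\ge2$. In particular, a finite product of nonzero analytic functions is nonzero.

**Quantifier elimination.** A subset of $\mathbb R^n$ defined by a first-order formula in $+,\times,<$, with constants in a subfield, is a finite Boolean combination of sign conditions on polynomials over that subfield (Tarski–Seidenberg; see Basu et al., 2006). Such sets are called semialgebraic. Membership is locally constant away from the zeros of the nonzero polynomials involved. Hence a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

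**Theorem A.1 (Witness criterion).** *Let $\Omega\subseteq\mathbb R^p$ be open and connected, let $\mathcal X$ be countable, and let $\theta\mapsto S_\theta(x)\in\mathbb R^k$ be analytic for each $x\in\mathcal X$. Suppose that for all distinct $x^1,\dots,x^N$ and every nontrivial real polynomial $\Phi$, some $\theta\in\Omega$ satisfies*
$$
S_\theta(x^n)\ne0\quad(1\le n\le N),\qquad \Phi\big(F_\theta(x^1),\dots,F_\theta(x^N)\big)\ne0. \tag{3}
$$
*Then, for each countable field $\mathbb K\subset\mathbb R$, the family $(F_\theta(x))_{x\in\mathcal X}$ is defined and spherically independent over $\mathbb K$ outside a countable union of relatively closed null sets.*

*Proof.* Fix the texts and a nontrivial $\Phi$ over $\mathbb K$. The polynomial
$$
\widetilde\Phi(y_1,\dots,y_N)=\prod_{s\in\{\pm1\}^N}\Phi(s_1y_1,\dots,s_Ny_N)
$$
is nontrivial, since each factor is. It is even in each $y_n$, so each of its monomials has even degree in each $y_n$. Multiply the monomials by powers of the $\|y_n\|^2$ to obtain a polynomial $\widehat\Phi$ that is homogeneous of positive degree in each $y_n$ and equals $\widetilde\Phi$ on $\mathbb S^N$.

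The function $\theta\mapsto\widehat\Phi(S_\theta(x^1),\dots,S_\theta(x^N))$ is analytic on all of $\Omega$. It is not identically zero, by the hypothesis applied to $\widetilde\Phi$. Its zero set is therefore relatively closed and null. Outside this set, (3) holds for $\Phi$. Take the union over the countably many choices of texts and $\Phi$. ∎

### A.2 A Finite Rank-One Witness

**Lemma A.2.** *Assume (2), and let $W^\star$ be regular. For all distinct $x^1,\dots,x^N\in\mathcal X_T$ and every nontrivial real polynomial $\Phi$, some weights in $\mathcal A(W^\star)$ satisfy (3).*

*Proof.* Write $n_v=R_{\gamma_{\rm att}}(E(v))$. These vectors are pairwise linearly independent by (R1).

**Step 1: Each text contributes a new context.** The *context* of position $i$ in $x$ is the set of labels
$$
\{(x_j,\,j-i): j\text{ is visible from }i\}.
$$
The label of offset zero identifies the query token. If every visible token equals $v$, we replace the context by $\{(v,0)\}$. RoPE scores depend on positions only through offsets, and averaging identical values returns that value. Thus, at any weights, the head outputs and residual states of the first block depend only on the context.

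Let $\mathcal C$ be the finite set of contexts occurring in the given texts. Order the texts by nondecreasing length. Let $c_n$ be the context of a position of $x^n$ that has positive weight and sees all of $x^n$. We claim that
$$
c_n\text{ does not occur in }x^m\text{ for }m<n. \tag{4}
$$
If $|x^n|=1$, all earlier texts are different single tokens. Otherwise $x^n$ is nonconstant, so $c_n$ has $|x^n|$ labels, which spell $x^n$ in order of offset. If $c_n$ occurred in a text of length at most $|x^n|$, that text would equal $x^n$. This proves (4).

**Step 2: Query and key adapters separate contexts.** Fix a head of the first block, and identify its RoPE plane of frequency $\omega$ with $\mathbb C$. On input $n$, let the adapters add $(f_Q\cdot n)\zeta$ to the query and $f_K\cdot n$ to the key in this plane. Here $f_Q,f_K\in\mathbb R^d$ and $\zeta\in\mathbb C$. Both changes have rank at most one.

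For a label $\alpha=(u,\delta)$, write $n_\alpha=n_u$. Let $\mu_c$ be the average of the $n_\alpha$, $\alpha\in c$, under the attention weights of this head. We claim that some $(f_Q,f_K,\zeta)$ gives
$$
\mu_c\neq\mu_{c'}\quad(c\ne c'),\qquad \mu_c\ne-\mu_{c'}\quad(\text{all }c,c') \tag{5}
$$
throughout $\mathcal C$. By analyticity, it suffices to satisfy each inequality separately.

Let $\kappa_u\in\mathbb C$ be the frozen key of token $u$ in the chosen plane. For $\alpha=(u,\delta)$, put
$$
\nu_\alpha=e^{\mathrm i\omega\delta}n_u\in\mathbb C^d,\qquad
\xi_\alpha=e^{\mathrm i\omega\delta}\kappa_u+f_K\cdot\nu_\alpha .
$$
By (2), the numbers $e^{\mathrm i\omega\delta}$ at two distinct allowed offsets are linearly independent over $\mathbb R$. Together with (R1), this shows that distinct labels have distinct $\nu_\alpha$.

Choose $f_K$ outside finitely many proper affine subspaces, and then $\zeta_0\in\mathbb C$ outside finitely many lines. We can thereby ensure that the numbers $\lambda_\alpha=\operatorname{Re}(\overline{\zeta_0}\,\xi_\alpha)$ satisfy
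$$
\lambda_\alpha+\lambda_\beta=\lambda_{\alpha'}+\lambda_{\beta'}
\quad\Longrightarrow\quad
\nu_\alpha+\nu_\beta=\nu_{\alpha'}+\nu_{\beta'} \tag{6}
$$
for all labels that occur. In particular, the $\lambda_\alpha$ are distinct. Take $\zeta$ to be a real multiple of $\zeta_0$. After absorbing the attention scale into a real parameter $\tau$, query token $v$ gives label $\alpha$ the unnormalized weight
$$
w_{v,\alpha}(\tau)=C_{v,\alpha}\exp\big(\tau(f_Q\cdot n_v)\lambda_\alpha\big).
$$
The constant $C_{v,\alpha}>0$ contains the frozen score and does not depend on $\tau$ or $f_Q$.

Let $v,v'$ be the query tokens of $c,c'$. For the second inequality in (5), choose $f_Q$ with $f_Q\cdot n_v$ and $f_Q\cdot n_{v'}$ both nonzero. As $\tau\to\infty$, each of $\mu_c,\mu_{c'}$ tends to a token vector. The sum of two token vectors is nonzero by (R1). For the first inequality there are two cases.

*Different query tokens.* If both contexts are singletons, then $\mu_c=n_v\ne n_{v'}=\mu_{c'}$. Otherwise we may assume that $c$ contains two different tokens. Choose $f_Q\cdot n_v=1$ and $f_Q\cdot n_{v'}=0$, so that $\mu_{c'}$ does not depend on $\tau$. Equality for all $\tau$ would give
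$$
\sum_{\alpha\in c}C_{v,\alpha}e^{\tau\lambda_\alpha}(n_\alpha-\mu_{c'})\equiv0 .
$$
The exponents are distinct, so every $n_\alpha$ would equal $\mu_{c'}$. This is a contradiction.

*Equal query tokens.* Choose $f_Q\cdot n_v=1$ and write $w_\alpha=w_{v,\alpha}$. Suppose that $\mu_c\equiv\mu_{c'}$. Clear denominators and subtract the vanishing sum $\sum_{\alpha,\beta\in c}w_\alpha w_\beta(n_\alpha-n_\beta)$. This gives
$$
\sum_{\alpha\in c}\ \sum_{\beta\in c\triangle c'}\pm\, w_\alpha w_\beta\,(n_\alpha-n_\beta)\equiv0, \tag{7}
$$
where the sign is positive exactly when $\beta\in c'$. Only pairs with different tokens contribute.

Order the labels by $\lambda$. Let $\beta_0$ be the largest label of $c\triangle c'$. By symmetry between $c$ and $c'$, assume $\beta_0\notin c$. Let $\alpha_0$ be the largest label of $c$. If $\alpha_0$ and $\beta_0$ had different tokens, their pair would be the unique fastest-growing term of (7). So they share a token $u$.

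Let $\alpha_1$ and $\beta_1$ be the largest labels with token other than $u$ in $c$ and in $c\triangle c'$, respectively, when these exist. At least one exists, since otherwise $c=c'=\{(u,0)\}$. Every contributing pair contains a token other than $u$. The largest exponent in (7) can therefore be attained only at $(\alpha_1,\beta_0)$ or $(\alpha_0,\beta_1)$.

For (7) to hold, both pairs must exist and their terms must cancel. Comparing exponents through (6), and then comparing coefficients, gives
$$
\nu_{\alpha_1}+\nu_{\beta_0}=\nu_{\alpha_0}+\nu_{\beta_1},\qquad
n_{\beta_1}-n_u=\chi\,(n_{\alpha_1}-n_u) \tag{8}
$$
for some real $\chi$.

By (R1), choose $\varphi\in\mathbb R^d$ with $\varphi\cdot n_u=0$ and $\varphi\cdot n_{\alpha_1}=1$. The second identity gives $\varphi\cdot n_{\beta_1}=\chi$. The first then gives $e^{\mathrm i\omega\delta}=\chi e^{\mathrm i\omega\delta'}$, where $\delta,\delta'$ are the offsets of $\alpha_1,\beta_1$. By (2), $\delta=\delta'$ and $\chi=1$. Hence $\alpha_1=\beta_1$, and (8) forces $\alpha_0=\beta_0$. This contradicts $\beta_0\notin c$.

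This proves (5). Fix query and key adapters that satisfy it.

**Step 3: RMSNorm gives rational independence.** Let the value adapter add $f_V\cdot n$ to one value coordinate read by the chosen head. That coordinate of the head's output becomes
$$
s_c=s_c^0+f_V\cdot\mu_c,
$$
with $s_c^0$ independent of $f_V$. By (5), we can fix $f_V$ so that the numbers $s_c^2$ are nonzero and distinct.

Let the output adapter read this coordinate and write it along $b\in\mathbb R^d$. The residual state after attention is then $y_c+s_cb$. The vector $y_c$ does not depend on $b$. It includes the token embedding and all contributions through the frozen output projection, including those of heads that share the adapted keys or values.

By (R2), choose $j$ with $\gamma_{{\rm mlp},j}\ne0$. Write $b=b'+\rho e_j$ with $b'\perp e_j$, and let $y_c'$ be the component of $y_c$ orthogonal to $e_j$. Coordinate $j$ of the MLP input is
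$$
g_c(\rho)=\operatorname{sgn}(s_c)\,\gamma_{{\rm mlp},j}\sqrt d\;
\frac{\rho-\rho_c}{\sqrt{(\rho-\rho_c)^2+r_c^2}},
$$
where
$$
\rho_c=-\frac{y_{c,j}}{s_c},\qquad r_c^2=\Big\|b'+\frac{y_c'}{s_c}\Big\|^2+\frac{d\epsilon}{s_c^2}.
$$
As polynomials in $b'$, the $r_c^2$ have different minimum values, so they are distinct. Fix $b'$ at which the positive numbers $r_c$ are distinct.

The functions $g_c$ are then linearly independent over $\mathbb R$. Indeed, $g_c$ extends holomorphically to the strip $|\operatorname{Im}\rho|<r_c$, where its radicand has positive real part. Given a nontrivial linear relation, take the participating $c$ with the smallest $r_c$. The relation extends to that strip. As $\rho\to\rho_c+\mathrm i r_c$ within it, $g_c$ is unbounded while the other participating functions stay bounded. This is impossible.

Each nontrivial rational combination of the $g_c$ is thus a nonzero analytic function and has only countably many real zeros. Fix $\rho$ outside all these zeros. The real numbers $g_c=g_c(\rho)$, $c\in\mathcal C$, are now linearly independent over $\mathbb Q$.

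**Step 4: SiLU gives algebraic independence.** By (R3), there is a set $J$ of $k$ hidden units such that $M=P\Gamma D$ is invertible, where $D$ consists of the columns of $W_D$ indexed by $J$. Take the gate adapter $\eta e_j^\top$ with $\eta$ supported on $J$. In context $c$, unit $l\in J$ has pre-activation $q_{c,l}+g_c\eta_l$, with $q_{c,l}$ independent of $\eta$. Define
$$
\sigma_{c,l}(\eta)=g_c\operatorname{SiLU}(q_{c,l}+g_c\eta_l)
=\frac{g_c\,(q_{c,l}+g_c\eta_l)}{1+e^{-q_{c,l}}e^{-g_c\eta_l}} . \tag{9}
$$
We claim that these $k|\mathcal C|$ functions are algebraically independent over the field $\mathbb R(\eta)$ of rational functions.

By Step 3, distinct monomials in the functions $e^{-g_c\eta_l}$ are exponentials of distinct linear forms in $\eta$. Such exponentials are linearly independent over $\mathbb R[\eta]$. To see this, restrict a relation to a line on which the forms have distinct slopes and no nonzero coefficient vanishes identically, and compare growth rates. Hence the $e^{-g_c\eta_l}$ are algebraically independent over $\mathbb R(\eta)$.

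Equation (9) can be solved rationally for $e^{-g_c\eta_l}$. The $\sigma_{c,l}$ therefore generate the same field over $\mathbb R(\eta)$, which has transcendence degree $k|\mathcal C|$. The claim follows.

**Step 5: Passing through the frozen blocks.** Take the up-projection adapter $t\,\mathbf 1_Je_j^\top$. Write $\sigma_c=(\sigma_{c,l})_{l\in J}$. The state after the first block is $tD\sigma_c$ plus a vector independent of $t$.

Every later residual branch is a continuous function of RMSNorm outputs, and those outputs lie in a fixed compact set. On the given texts, the later blocks therefore add vectors bounded independently of $t$. If $\sigma_c\ne0$, every position with context $c$ satisfies
$$
\lim_{t\to\infty}Ph_i=\sqrt d\,\frac{M\sigma_c}{\|D\sigma_c\|}=\frac{M\sigma_c}{\|M\sigma_c\|_*}=:\psi_c .
$$
Here $\|y\|_*=\|DM^{-1}y\|/\sqrt d$ is a Euclidean norm on $\mathbb R^k$, because $D$ has full column rank. Let $\langle\cdot,\cdot\rangle_*$ be its inner product and $\mathcal E$ its unit sphere. When all $\sigma_c$ are nonzero,
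$$
\lim_{t\to\infty}S(x^n)=L_n:=\sum_{c\in\mathcal C}A_{n,c}\psi_c, \tag{10}
$$
where $A_{n,c}$ is the total pooling weight of context $c$ in $x^n$. By Step 1, $A_{n,c_n}>0$, and $A_{m,c_n}=0$ for $m<n$.

**Step 6: Pooling preserves independence.** For the moment, regard $\psi=(\psi_c)$ as a free point of the connected analytic manifold $\mathcal E^{\mathcal C}$. For each $n$, consider
$$
\langle\psi_{c_n},L_n\rangle_*=A_{n,c_n}+\Big\langle\psi_{c_n},\sum_{c\ne c_n}A_{n,c}\psi_c\Big\rangle_* .
$$
Its values at $\psi_{c_n}$ and $-\psi_{c_n}$ add up to $2A_{n,c_n}>0$, so it is not identically zero. All $N$ of these functions are therefore nonzero on an open dense set $\mathcal O$.

On $\mathcal O$, the vector $L_n$ is nonzero and is not tangent to $\mathcal E$ at $\psi_{c_n}$. The differential of $y\mapsto y/\|y\|$ at $L_n$ has kernel $\mathbb RL_n$. Thus the derivative of $L_n/\|L_n\|$ with respect to $\psi_{c_n}$ is an isomorphism of $(k-1)$-dimensional tangent spaces. Now consider
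$$
\Psi:\mathcal O\to\mathbb S^N,\qquad \Psi(\psi)=\big(L_n/\|L_n\|\big)_{n=1}^N .
$$
Its derivative in $(\psi_{c_1},\dots,\psi_{c_N})$ is block triangular with invertible diagonal blocks. So $\Psi$ is a submersion, and hence an open map. The zero set of $\Phi$ has empty interior in $\mathbb S^N$. It follows that $\Phi\circ\Psi\ne0$ on a dense subset of $\mathcal E^{\mathcal C}$.

The map $\sigma\mapsto\psi$ is open on arrays whose vectors $\sigma_c$ are all nonzero. Therefore
$$
\mathcal G=\{\sigma\in(\mathbb R^k)^{\mathcal C}:\ \text{all }\sigma_c\ne0,\ \psi\in\mathcal O,\ \Phi(\Psi(\psi))\ne0\}
$$
is dense. It is also semialgebraic, so its complement lies in the zero set of a nonzero real polynomial. By Step 4, that polynomial does not vanish identically on $\sigma(\eta)$. Fix $\eta$ with $\sigma(\eta)\in\mathcal G$.

By (10) and continuity, (3) holds for every sufficiently large finite $t$. The adapters were fixed in the order query and key, value, output, gate, up projection. Each is finite and has rank at most one. ∎

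*Proof of Theorem 1.* Affine maps, softmax, SiLU and RMSNorm with $\epsilon>0$ are real analytic, so each $S_\theta(x)$ is analytic. The set $\mathcal X_T$ is countable. Every witness from Lemma A.2 equals $W(\theta)$ for some $\theta\in\Omega$. Apply Theorem A.1. ∎

### A.3 Texts, Corpora and Similarities

*Proof of Corollary 2.* Fix $\theta$ at which the embeddings are spherically independent over $\mathbb Q$.

(1) For $N\le k$, the leading $N\times N$ minor of $(y_1,\dots,y_N)$ is a nontrivial polynomial.

(2) The first coordinates of the embeddings are linearly independent over $\mathbb Q$. This proves the first assertion and shows that the sum is nonzero.

Now let $m,m'$ be nonproportional multiplicity vectors, indexed by the union of their supports. Let $\Phi$ be the leading $2\times2$ minor of the pair $\sum_n m_ny_n$, $\sum_n m'_ny_n$. At $y_n=(\cos\phi_n,\sin\phi_n,0,\dots,0)$, it equals
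$$
\sum_{n<l}(m_nm'_l-m_lm'_n)\sin(\phi_l-\phi_n).
$$
These sine functions are orthogonal on the torus, and some coefficient is nonzero. Hence $\Phi$ is nontrivial, and the two sums of embeddings are noncollinear.

(3) For distinct two-element sets $\{n,l\}$ and $\{n',l'\}$, the polynomial $\langle y_n,y_l\rangle-\langle y_{n'},y_{l'}\rangle$ is nontrivial. Indeed, assign $e_2$ to one index that belongs to only one of the sets, and $e_1$ to every other index.

(4) Describe $B$ by sign conditions on finitely many rational polynomials. Each of them either vanishes on all of $\mathbb S^N$ or is nonzero at the tuple of embeddings. Membership in $B$ is therefore constant on a neighborhood of that tuple in $\mathbb S^N$. This neighborhood has positive measure, so it meets $B$. ∎

### A.4 Architecture Specialization and Scope

**Unrestricted families.** Suppose that $P$ has rank $k$ and the MLP has at least $k$ hidden units. Then a regular checkpoint exists: take unit gains, pairwise noncollinear token embeddings, and a down projection whose columns include those of $P^\top$. Theorem 1 therefore applies to the unrestricted parameter space.

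**The six model families.** Anonymous (2026, Appendix A.5) specifies the text architectures of Llama-2, Llama-3.1, Nemotron-3, GritLM, Jina-v4 and Llama-Nemotron-1B. Each has the form used here, has MLP width at least $d$, and retains the RoPE frequency $\omega=1$. As specified there, five of them are covered with $T=\infty$. Nemotron-3 has an extra position-dependent query multiplier. It equals one on the first 16,384 positions, so that family is covered with $T=16384$.

**Prompts.** Let $w$ be a public prefix containing two different tokens, with its special tokens included in $\mathcal V$. The concatenations $w\Vert x$ are distinct and nonconstant. All conclusions therefore hold for $x\mapsto F_\theta(w\Vert x)$ whenever $|w|+|x|\le T$. The prefix may be included in the pool or masked out. This covers the native passage map of Anonymous (2026, Equation 2).

**Injectivity alone.** If only injectivity is required, (R3) can be weakened to $\operatorname{rank}(P\Gamma W_D)\ge2$. Choose two rows of $P$ that retain rank two, and apply Theorem 1 to them. Noncollinearity of these projections implies noncollinearity of the full vectors.

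For finite $T$, only finitely many determinants are needed, so injectivity holds on an open, dense set of full measure. Since $F(v^T)=F(v)$, injectivity on $\mathcal X_T$ implies injectivity on $\mathcal V^T$. Corollaries A.3 and A.6 of Anonymous (2026) follow as special cases.
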